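# A Polylogarithmic Characterization of Privacy for Exact Adaptive Sum Queries on I.I.D. Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many unknown records are needed before exact answers to sum queries protect an individual. The records are drawn i.i.d. from an arbitrary public distribution on $b$-bit strings. To each set of real-valued queries we attach a number $\tau$, defined by a ratio of two collision probabilities. If the number $n$ of unknown records is below $\tau/(b^2\,\mathrm{polylog}(nb))$, some two values of the target's record can be distinguished with advantage above $0.99$. If $n\ge\tau\epsilon^{-2}\,\mathrm{polylog}(nb/\delta)$, the exact answers are $(\epsilon,\delta)$-differentially private over the randomness of the data. The second statement also holds for adaptive queries, with $\tau$ the largest value among the query sets the analyst can reach. Neither bound loses a factor depending on the number of queries or their precision. We obtain a simulatable auditor that adds no noise and denies a query only when the resulting query set would be unsafe on a database smaller by a factor $b^2\epsilon^{-2}\,\mathrm{polylog}(nb/\delta)$. The results are information-theoretic, and we do not claim that the auditor is efficient.

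## Categories and Subject Descriptors

H.2.0 [Information Systems]: Database Management; G.3 [Mathematics of Computing]: Probability and Statistics

## General Terms

Security, Theory

## Keywords

noiseless privacy, sum queries, adaptive composition, query auditing, lattices

## 1. INTRODUCTION

Census tables, vote counts and the intermediate sums of distributed learning algorithms are often published exactly. The usual justification is that everyone else's records act as noise. Duan [6] proposed to make this rigorous. He approximated the sum of the unknown records by a gaussian, derived a condition on the least eigenvalue of its covariance, and built a query auditor around that condition.

Two questions remain. The first is how many records are enough. The condition in [6] is stated for sufficiently large databases, and covariance does not determine what "sufficiently large" means, because an exact answer also carries arithmetic information. The second is what happens when queries depend on earlier answers, as they do in iterative algorithms. The usual composition theorems need fresh randomness for each answer. Here all answers share the same records, and the analyst learns about them as the interaction proceeds.

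We answer both questions up to polylogarithmic factors, for i.i.d. records from any public distribution on a finite domain. Take two independent random databases of expected size $t$. Compare the probability that they give identical answers with the same probability after a record $x$ is added to one of them. The *collision threshold* $\tau$ is the least $t$ at which no added record reduces the probability by more than half. For $b$-bit records and $n$ unknown records, we prove the following with an absolute constant $C$.

1. If $\tau>Cnb^2\log^{12}(2nb)$, the answers distinguish some two values of the target with advantage above $0.99$ (Theorem 5).
2. If $n\ge Ct\epsilon^{-2}\log^{15}(nb/\delta)$, any number of adaptive queries can be answered exactly with $(\epsilon,\delta)$-privacy, as long as the answered set has $\tau\le t$ (Theorem 6).

Together these give a composition theorem that does not mention $\tau$. Suppose each query set an analyst can reach gives even slight protection, when fixed in advance, on $n_0$ records. Then the whole adaptive interaction is $(\epsilon,\delta)$-private once $n\ge n_0b^2\epsilon^{-2}\,\mathrm{polylog}(nb/\delta)$. The number of queries may be nearly linear in $n$.

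The proof does not approximate the answers by a gaussian. We first enlarge the query set by further sums that can already be decoded from its answers. For the enlarged set we prove a local limit theorem for a random half of a database, near its center. We then compare two databases that produce the same transcript. They form an exactly balanced split of their union, so estimates near the center suffice however the analyst steers the interaction.

## 2. PRELIMINARIES

Let $D$ be a finite domain with $|D|\ge2$, let $b=\lceil\log_2|D|\rceil$, and let $\mu$ be a distribution on $D$, not necessarily of full support. The letters $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

### 2.1 Sum Queries

We represent a database by its histogram $h\in\mathbb Z_{\ge0}^D$. Write $h(U)=\sum_{x\in U}h_x$ and $|h|=h(D)$, and let $e_x$ be the histogram of the single record $x$. A query is any $g:D\to\mathbb R$, and its answer is $\langle g,h\rangle$. The size of the database is public, so the constant query always counts as asked.

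A *query space* is a subspace $V\subseteq\mathbb R^D$ that contains the constants and is spanned by integer vectors. Put $\Lambda_V=\mathbb Z^D\cap V^\perp$, and call the cosets of $\Lambda_V$ in $\mathbb Z^D$ *cells*.

Given a set of queries, let $\Lambda$ consist of the integer vectors orthogonal to all of them. Its query space is $V=\Lambda^\perp$, and $\Lambda_V=\Lambda$. Two histograms give the same answers exactly when they lie in the same cell.

### 2.2 Adversary Model and Privacy

The database contains a target record and $n$ *intact* records, drawn i.i.d. from $\mu$ independently of the target. The analyst knows $\mu$ and is computationally unbounded. Any further records that it knows can be subtracted from the answers.

DEFINITION 1 ([3, 6]). *An interaction is $(\epsilon,\delta)$-private if, for all $x,y\in D$ and every set $S$ of views of the analyst,*
$$\Pr[\text{view}\in S\mid\text{target}=x]\le e^\epsilon\Pr[\text{view}\in S\mid\text{target}=y]+\delta .$$
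*The probabilities are over the intact records and the analyst's coins.*

The *advantage* in distinguishing two distributions is their total variation distance.

### 2.3 Characters

The dual group of $\mathbb Z^D/\Lambda_V$ is the torus $\Theta_V=(V+\mathbb Z^D)/\mathbb Z^D$, with its Haar probability measure. Write $\chi(r)=e^{2\pi ir}$, and let $\|r\|$ be the distance from $r$ to $\mathbb Z$. For $\theta\in\Theta_V$ and nonnegative weights $M$, put
$$\|\theta\|_\infty=\max_x\|\theta(x)\|,\qquad \mathcal E_M(\theta)=\sum_xM_x\|\theta(x)\|^2 .$$
Abbreviate $\mathcal E=\mathcal E_\mu$ and $\Theta_V(E)=\{\theta:\mathcal E(\theta)\le E\}$. Ordinary norms of real vectors are written $|u|_1$, $|u|_2$ and $|u|_\infty$.

## 3. RELATED WORK

The closest work is Duan's [6], whose model and auditing problem we adopt. Its discussion asks how the case of multiple queries could be handled without reduction to independent gaussian perturbations.

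Bhaskar et al. [3] formalized noiseless privacy. They treated Boolean queries on nearly uniform data and linear queries on gaussian data, and obtained composition when the database changes between queries. Further definitions and bounds for particular releases, such as one sum, a histogram or a voting rule, appear in [2, 5, 10, 16]. Breutigam and Reischuk [4] obtain adaptive composition by answering different queries on disjoint parts of the database. Simulatable auditing is due to Kenthapadi, Mishra and Nissim [13].

For mechanisms that add noise, the best error for each linear workload is known up to polylogarithmic factors [11, 18]. We know of no earlier characterization of that precision for exact answers, even for non-adaptive queries.

We use three substantial external results [8, 19, 20, 21], stated in Section 5.1. Several of our arguments also adapt known ideas. The dimension count in Lemma 2 is modeled on Nayak's bound for quantum encodings [17], and Lemma 3 is in the spirit of Karger's cut sampling [12]. Fourier proofs of high-dimensional local limit theorems appear in [1, 14]. Merging and resplitting two Poisson configurations is the idea behind the switching lemma of [9]. The proof of Theorem 5 uses an expansion of Fortuin–Kasteleyn type [7].

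## 4. PRIVACY AND COLLISIONS

### 4.1 What Covariance Misses

Let $D=\{0,1\}^b$ with $b\ge3$. Give the strings of odd weight total mass $\beta$, and make $\mu$ uniform within each parity class. Ask for the $b$ coordinate sums.

The covariance of one record is $I/4$ for every $\beta$. Yet the parity of the total of the answers equals the parity of the target with probability at least $1-n\beta$. So the number of records needed is at least of order $1/\beta$, and no function of the covariance bounds it.

### 4.2 The Collision Threshold

A *Poisson histogram of rate $t$* has independent Poisson coordinates with means $t\mu(x)$. Let $Z_t$ be the difference of two independent such histograms. For a query space $V$, put $p_t(h)=\Pr[Z_t\in h+\Lambda_V]$.

DEFINITION 2. *The collision ratio of $V$ is*
$$\kappa_t(V)=\min_{x\in D}\frac{p_t(e_x)}{p_t(0)} .$$
*The collision threshold $\tau(V)$ is the least positive integer $t$ with $\kappa_t(V)\ge1/2$, or $\infty$ if there is none.*

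Fourier inversion gives
$$p_t(h)=\int_{\Theta_V}\chi(\langle\theta,h\rangle)\,e^{-2t\psi_\mu(\theta)}\,d\theta,\qquad \psi_\mu(\theta)=\sum_x\mu(x)\bigl(1-\cos2\pi\theta(x)\bigr).\tag{1}$$

For example, if the queries count the parts of a partition of $D$, the counts are independent, and $\tau$ has the order of the reciprocal of the smallest part's mass. If $p_t$ were a gaussian density, the ratio at $x$ would be $\exp(-g(x)^T\Sigma^{-1}g(x)/4t)$, where $g$ is the vector of queries and $\Sigma=\mathbb E_\mu gg^T$. This is the sense in which $\tau$ refines the spectral test of [6].

We also need a weaker quantity. Let $\mathrm{adv}_t(V)$ be the maximum over $x$ of the total variation distance between the cell of $Z_t$ and the cell of $Z_t+e_x$.

## 5. STRUCTURE OF PRIVATE SUM QUERIES

### 5.1 Tools

THEOREM 1 ([20]; [19, Theorem 3.8 and inequality (1)]). *If $p$ is a symmetric compound Poisson distribution on a finite abelian group, then for all $a,v$,*
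$$p(a)^2p(v)^2\le p(a+v)\,p(a-v)\,p(0)^2 .$$

The inequality also holds for $p_t$: reduce the free abelian group $\mathbb Z^D/\Lambda_V$ modulo $q$ and let $q\to\infty$.

Call a Euclidean lattice *$\sigma$-sparse* if each sublattice of rank $j\ge1$ has determinant at least $\sigma^j$.

THEOREM 2 (REVERSE MINKOWSKI [21]). *A $\sigma$-sparse lattice $\mathcal K$ of rank at most $k$ satisfies*
$$\sum_{y\in\mathcal K}\exp\bigl(-C\sigma^{-2}\log^2(2k)\,|y|_2^2\bigr)\le3/2 .$$
*In particular, it has at most $\frac32\exp(CR\sigma^{-2}\log^2(2k))$ points with $|y|_2^2\le R$.*

We use this together with a standard fact: *a lattice that is not $\sigma$-sparse has a nonzero sublattice $\mathcal M$ whose dual $\mathcal M^*$ is $\sigma^{-1}$-sparse.* To see it, choose $\mathcal M$ minimizing $\det^{1/\mathrm{rank}}$, and use $\det\mathcal N=\det(\mathcal M\cap\mathcal N^\perp)/\det\mathcal M$ for primitive $\mathcal N\subseteq\mathcal M^*$.

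THEOREM 3 (WEAK POLYNOMIAL FREIMAN–RUZSA [8, Theorem 1.3]). *If $F\subset\mathbb Z^d$ is finite and $|F+F|\le K|F|$, then some subset of size at least $K^{-C}|F|$ has affine dimension at most $C\log K$.*

This applies to finite sets of real vectors too, since they generate free abelian groups.

LEMMA 1. *(a) $\kappa_t(V)$ is nondecreasing in $t$ and nonincreasing in $V$. (b) If $\kappa_t(V)\ge1/4$, then $\mathrm{adv}_t(V)\le0.9$.*

PROOF. Write $p=p_t$. Theorem 1 gives $p(a)p(v)\le p(0)\,(p(a+v)+p(a-v))/2$. Summing against a bounded even $f\ge0$ yields
$$p(v)\,(p*f)(0)\le p(0)\,(p*f)(v).$$
Taking $f=p_{t'}$ proves monotonicity in $t$. For $V'\subseteq V$, taking the indicator of $\Lambda_{V'}/\Lambda_V$ proves $\kappa_t(V')\ge\kappa_t(V)$.

For (b), Theorem 1 gives
$$\log\frac{p(a)}{p(a+e_x)}+\log\frac{p(a)}{p(a-e_x)}\le2\log4 .$$
Average over $a\sim p$. The two relative entropies are equal by symmetry, so each is at most $\log4$. Pinsker's inequality finishes the proof. $\square$

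### 5.2 Counting Characters

Call $V$ *$B$-thin* if, for all $E,\eta>0$, every subset of $\Theta_V(E)$ with pairwise $\|\cdot\|_\infty$-distances at least $\eta$ has size at most $\exp(BE/\eta^2)$. We always take $B\ge2$.

By scaling down, the same bound holds for real vectors $u\in V$, with $|u|_\infty$ and $\mathbb E_\mu u^2$ in place of $\|\theta\|_\infty$ and $\mathcal E(\theta)$. Two-point sets give
$$\|\theta\|_\infty^2\le2B\,\mathcal E(\theta),\qquad |u|_\infty^2\le2B\,\mathbb E_\mu u^2 .\tag{2}$$
An $L^2(\mu)$-orthonormal basis of $V$ therefore has $\sum_iu_i(x)^2\le2B$ for every $x$. Hence $\dim V\le2B$.

LEMMA 2. *If $t\ge1$ and $\mathrm{adv}_t(V)\le0.999$, then $V$ is $Ctb^2$-thin.*

PROOF. Let $\mathcal F\subseteq\Theta_V(E)$ be $\eta$-separated, where we may assume $\eta\le1/2$. Take $R=\lceil Cb/\eta^2\rceil$ independent copies $Z^1,\dots,Z^R$ of $Z_t$. In the $L^2$ space of the underlying $2R$ histograms, consider the unit vectors
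$$F_\theta=\chi(\langle\theta,Z^1+\dots+Z^R\rangle),\qquad\theta\in\mathcal F .$$
We show that they can be told apart, and that they all lie near one subspace of small dimension.

Define a contraction $J$ into $L^2(\Theta_V^R)$ as follows. Take conditional expectation given the cells of the $Z^j$, multiply by $\sqrt{p_t}^{\,\otimes R}$, and apply the Fourier transform. Then $|JF_\theta|^2$ is the density of $(\theta+\xi_1,\dots,\theta+\xi_R)$, where the $\xi_j$ are independent with density $|\widehat{\sqrt{p_t}}|^2$. By Plancherel,
$$\beta_x:=\mathbb E\chi(\xi_j(x))=\sum_a\sqrt{p_t(a)\,p_t(a+e_x)}\ge1-\mathrm{adv}_t(V)\ge10^{-3}.$$
Let $S_\theta$ be the set of $(\zeta_1,\dots,\zeta_R)$ such that
$$\Bigl|\frac1R\sum_j\chi(\zeta_j(x))-\beta_x\chi(\theta(x))\Bigr|<10^{-3}\eta\quad\text{for all }x\in D.$$
These sets are disjoint, since $|\chi(r)-\chi(r')|\ge4\|r-r'\|$. Hoeffding's inequality and a union bound over $x$ give $\|1_{S_\theta}JF_\theta\|_{L^2}\ge0.9$.

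Next, $F_\theta$ is a product of functions of $2|D|$ independent Poisson variables, namely the total positive and negative counts at each $x$. For $N$ Poisson with mean $\lambda$ and $|z|=1$, the Charlier expansion of $z^N$ has squared norm
$$e^{-\lambda|z-1|^2}\,(\lambda|z-1|^2)^j/j!$$
in degree $j$. So the squared norms of the components of $F_\theta$, by total degree, form a Poisson distribution with mean at most $8\pi^2RtE$.

Let $\Pi$ project onto polynomials of degree at most $k=\lfloor800\pi^2RtE\rfloor$ in these variables. Markov's inequality gives $\|F_\theta-\Pi F_\theta\|_{L^2}\le0.1$. Each operator $1_{S_\theta}J\Pi$ thus has norm at least $0.8$. Summing squared Hilbert–Schmidt norms,
$$0.64\,|\mathcal F|\le\operatorname{rank}\Pi\le(2|D|+1)^k .$$
If $k=0$, then $|\mathcal F|\le1$. Otherwise $|\mathcal F|\le(4|D|+2)^k\le\exp(Ctb^2E/\eta^2)$. $\square$

Thinness lets us control all characters at once by counting records in a few sets.

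LEMMA 3. *Let $V$ be $B$-thin and $L=\log 2B$. There is a family $\mathcal U_V$ of subsets of $D$ with the following properties.*

*(a) Each $U\in\mathcal U_V$ has $\mu(U)\ge c/(BL)$. For $\lambda\ge CBL^2$,*
$$\sum_{U\in\mathcal U_V}e^{-\lambda\mu(U)}\le e^{-c\lambda/(BL)}.$$

*(b) Call a histogram $M$ $\lambda$-rich if $M(U)\ge\lambda\mu(U)$ for all $U\in\mathcal U_V$. Every $\lambda$-rich $M$ satisfies $\mathcal E_M\ge(c\lambda/L)\,\mathcal E$ on $\Theta_V$.*

PROOF. Consider the $O(L^2)$ pairs of powers of two with $E\in[1/(32B),1/4]$ and $\eta\in[\sqrt E/4,1/2]$. For each pair take an $\eta/4$-net of $\Theta_V(E)$ of size at most $\exp(16BE/\eta^2)$. For each net point $\theta_0$, include the set $U=\{x:\|\theta_0(x)\|\ge3\eta/4\}$ if its mass is at least $c_0E/(\eta^2L)$. Here $c_0$ is a small constant.

Each pair contributes at most $\exp((16B-c_0\lambda/L)E/\eta^2)$ to the sum in (a). Since $E/\eta^2\ge1/(8B)$, part (a) follows.

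For (b), doubling a character with $\|\theta\|_\infty<1/4$ multiplies both energies by four. So we may assume $\|\theta\|_\infty\ge1/4$. By (2), one of our values $E$ satisfies $E/2<\mathcal E(\theta)\le E$.

Points with $\|\theta(x)\|\le\sqrt E/2$ contribute at most $E/4$ to $\mathcal E(\theta)$. Hence $\mu\{\|\theta\|\ge\eta\}\ge c_0E/(\eta^2L)$ for one of our values $\eta$. A net point near $\theta$ supplies $U\in\mathcal U_V$ with
$$\{\|\theta\|\ge\eta\}\subseteq U\subseteq\{\|\theta\|\ge\eta/2\}.$$
Thus $\mathcal E_M(\theta)\ge\eta^2M(U)/4\ge c_0\lambda E/(4L)$. $\square$

### 5.3 Implied Queries

The answers to one set of queries may determine the answers to others on most databases. We now add such implied queries, and show that a certain lattice is sparse once none are left to add.

For a list $A=(d_1,\dots,d_a)$ and $u\in\mathbb R^D$, write $u_A=(u(d_i))_i$. Let $\mathcal E_A$ be the energy for the histogram of $A$. For a query space $W$, put $W_A=\{u_A:u\in W\}$ and
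$$\mathcal K_A=(W_A+\mathbb Z^a)\cap W_A^\perp .$$
This is a lattice, because $W_A$ is spanned by integer vectors.

LEMMA 4. *Suppose $t\ge1$ and $\mathrm{adv}_t(V)\le0.995$. Let $B=Ctb^2$ be as in Lemma 2 and $L=\log2B$. There is a $B$-thin query space $W\supseteq V$ such that $\mathcal K_A$ is $cL^{-3}$-sparse whenever $a\le B^2$ and $\mathcal E_A\ge B\mathcal E$ on $\Theta_W$.*

PROOF. Among query spaces $W\supseteq V$ with
$$\dim W\le2B,\qquad\mathrm{adv}_t(W)\le0.995+\frac{\dim W}{1000B},\tag{3}$$
choose one of largest dimension. By Lemma 2, $V$ satisfies (3) and $W$ is $B$-thin.

Let $C_0$ be a large constant and $\eta=c_1L^{-3}$, with the small constant $c_1$ chosen last. Suppose that, for some list $A$ as in the statement, $\mathcal K_A$ has a sublattice of rank $k\ge1$ and determinant less than $(\eta/C_0)^k$. We will enlarge $W$ while preserving (3), which is a contradiction.

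*Step 1: many short vectors on the list.* Let $Y$ be the set of points of this sublattice with norm at most $\rho=\eta\sqrt k$. A ball of radius $\rho/2$ contains a cube of side $\eta$, so some translate of it holds at least $C_0^k$ lattice points. Taking differences shows that every such translate holds at most $|Y|$ lattice points. Since $9^k$ translates cover the ball of radius $2\rho$,
$$|Y|\ge C_0^k,\qquad|Y+Y|\le9^k|Y|.$$

*Step 2: extension to $D$.* Restriction maps $\Theta_W$ onto $(W_A+\mathbb Z^a)/\mathbb Z^a$. It is injective by (2) and the assumption $\mathcal E_A\ge B\mathcal E$. Its inverse gives a homomorphism $\iota:\mathcal K_A\to\Theta_W$ with
$$B\,\mathcal E(\iota y)\le|y|_2^2 .$$
By thinness, $e^k$ balls of $\|\cdot\|_\infty$-radius $\eta$ cover $\iota(Y)$. Also, for $y\in Y$, the coordinatewise rounding of $2y$ has $\ell_1$-norm at most $16\rho^2$. It therefore takes at most $(2a+1)^{16\rho^2}\le e^k$ values.

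Choose $Y_1\subseteq Y$ of size at least $e^{-2k}|Y|$ on which both the ball and the rounding are constant. Fix $y_0\in Y_1$. For $y\in Y_1$, let $z(y)\in[-2\eta,2\eta]^D$ be the real lift of $\iota(y-y_0)$. It belongs to $\mathcal L=W+\mathbb Z^D$.

The common rounding gives $|y-y_0|_\infty\le1/2$, so $z(y)_A=y-y_0$. These restrictions are distinct vectors of $W_A^\perp$, so the $z(y)$ are distinct modulo $W$.

If $y_1+y_2=y_3+y_4$, then $z(y_1)+z(y_2)-z(y_3)-z(y_4)$ is an integer vector with entries at most $8\eta$ in absolute value, and hence is zero. So $F=z(Y_1)$ satisfies $|F+F|\le(9e^2)^k|F|$.

Apply Theorem 3 and translate the resulting subset by one of its elements. If $C_0$ is large enough, we obtain at least $e^{2k}$ vectors $z\in\mathcal L$ that are distinct modulo $W$, lie in a subspace $\Phi$ of dimension at most $Ck$, and satisfy
$$|z|_\infty\le4\eta,\qquad B\,\mathbb E_\mu z^2\le4\rho^2 .$$

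*Step 3: a dense lattice of functions.* John's theorem gives a Euclidean norm on $\Phi$ with $|z|_\infty\le|z|_J\le\sqrt{Ck}\,|z|_\infty$. Equip $\Phi$ with the norm
$$|z|_*^2=|z|_J^2+t\,\mathbb E_\mu z^2 .$$
Our $e^{2k}$ vectors have $|z|_*^2\le C\eta^2k$.

Let $\Phi'$ be the orthogonal complement of $\Phi\cap W$ in $\Phi$. Since $\mathcal L/W$ is discrete, $\mathcal L\cap\Phi'$ is a lattice. The projections of our vectors onto $\Phi'$ are distinct points of this lattice and are no longer than before.

Put $\sigma=C_1L\eta$ with $C_1$ large. If $\mathcal L\cap\Phi'$ were $\sigma$-sparse, Theorem 2 would allow at most $\frac32e^k<e^{2k}$ such points. So it has a nonzero sublattice $\mathcal M$ whose dual is $\sigma^{-1}$-sparse.

The space $W'=W+\operatorname{span}\mathcal M$ strictly contains $W$. It is a query space because $\mathcal M\subseteq W+\mathbb Z^D$.

*Step 4: the new answers can be decoded.* Define a linear map $f:\mathbb R^D\to\operatorname{span}\mathcal M$ by $\langle f(h),z\rangle_*=\langle h,z\rangle$ for $z\in\operatorname{span}\mathcal M$. The choice of norm gives
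$$|f(e_x)|_*\le1,\qquad t\,\mathbb E_\mu\,f(e_x)\otimes f(e_x)\preceq I .$$
Moreover $f(\Lambda_W)\subseteq\mathcal M^*$, and $\Lambda_{W'}=\Lambda_W\cap\ker f$.

The vector $Z_t$ is a Poisson sample $(x_i)$ of rate $2t$ with independent uniform signs. By the matrix Chernoff bound [22], $\sum_if(e_{x_i})\otimes f(e_{x_i})\preceq CL\,I$ except with probability $1/(4000B)$. Given such a sample, Hoeffding's inequality for the signs shows that
$$\langle f(Z_t),\xi\rangle_*<|\xi|_*^2/4\quad\text{for all }\xi\in\mathcal M^*\setminus\{0\}\tag{4}$$
fails with probability at most
$$\sum_{\xi\ne0}e^{-c|\xi|_*^2/L}\le\tfrac32\,e^{-c/(2L\sigma^2)}\le\frac1{4000B}.$$
For the first inequality, half of the exponent is bounded using $|\xi|_*\ge1/\sigma$, and the other half is summed by Theorem 2. Both inequalities hold for small $c_1$, since $\sigma=C_1c_1L^{-2}$.

Fix $x$, and couple two copies $Z,Z'$ of $Z_t$ so that $h=Z+e_x-Z'$ lies in $\Lambda_W$ with probability at least $1-\mathrm{adv}_t(W)$. Suppose this happens and both copies satisfy (4). If $\xi=f(h)\in\mathcal M^*$ were nonzero, then
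$$|\xi|_*^2=\langle f(Z)+f(e_x)-f(Z'),\xi\rangle_*<|\xi|_*^2/2+|\xi|_* .$$
This contradicts $|\xi|_*\ge1/\sigma\ge2$. So $h\in\Lambda_{W'}$.

It follows that $\mathrm{adv}_t(W')\le\mathrm{adv}_t(W)+1/(1000B)\le0.998$. Lemma 2 gives $\dim W'\le2B$. Thus $W'$ satisfies (3), contradicting maximality. $\square$

Let $Q\subseteq\Theta_W$ be the image of $\{u\in W:|u|_\infty\le0.01\}$. Call $W$ *$T$-regular* if:

- it is $T$-thin;
- $\Theta_W(1/T)\subseteq Q$;
- for every $E>0$, at most $3e^{TE}$ translates of $Q$ cover $\Theta_W(E)$.

THEOREM 4 (STRUCTURE). *If $t\ge1$ and $\mathrm{adv}_t(V)\le0.995$, then $V$ is contained in a $T$-regular query space with $T=Ctb^2\log^{10}(2tb)$.*

PROOF. Take $W,B,L$ from Lemma 4, and let $\lambda=CBL^2$. By increasing the constant in $B$, we may assume $2\lambda\le B^2$. Let $\mathcal F\subseteq\Theta_W(E)$ be a finite nonempty set, no two of whose elements differ by an element of $Q$.

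Draw a Poisson sample $A$ of rate $\lambda$. By Chernoff's bound and Lemma 3, with probability at least $0.8$ it has at most $2\lambda$ points and satisfies $\mathcal E_A\ge B\mathcal E$. With probability at least $1/2$, the average of $\mathcal E_A$ over $\mathcal F$ is at most $2\lambda E$. Fix an $A$ with all these properties.

At least half of the $\theta\in\mathcal F$ have $\mathcal E_A(\theta)\le4\lambda E$. For each of them, decompose the shortest real lift of its restriction to $A$ as $y+u_A$, with $y\in\mathcal K_A$ and $u\in W$. Then
$$\theta=\iota y+u,\qquad|y|_2^2\le4\lambda E,\qquad B\,\mathbb E_\mu u^2\le|u_A|_2^2\le4\lambda E .$$
The comparison of $\mathbb E_\mu u^2$ with $|u_A|_2^2$ follows by applying $\mathcal E_A\ge B\mathcal E$ to small multiples of $u$.

Lemma 4 and Theorem 2 leave at most $\frac32\exp(C\lambda L^8E)$ values of $y$. For a fixed $y$, the vectors $u$ are $0.01$-separated, so there are at most $\exp(C\lambda E)$ of them. Hence $|\mathcal F|\le3e^{TE}$ for $T=CBL^{10}$. A maximal $\mathcal F$ gives the required covering.

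Finally, apply the same decomposition to a single $\theta\in\Theta_W(1/T)$. For a large enough constant in $T$, the vector $y$ is shorter than every nonzero vector of $\mathcal K_A$. So $y=0$, and (2) gives $|u|_\infty^2\le8\lambda/T\le10^{-4}$. Thus $\theta\in Q$. $\square$

### 5.4 A Local Limit Theorem

A *random half* of a histogram keeps each record independently with probability $1/2$. Congruences below are modulo $\Lambda_W$.

LEMMA 5. *Let $W$ be $T$-regular. Let $M$ be a histogram with $\mathcal E_M\ge KT\mathcal E$ on $\Theta_W$, where $K\ge C\log(2|M|)$. Let $X$ be a random half of $M$.*

*(a) There are $I_0>0$ and a random $u\in W$, with $\mathbb E\langle u,v\rangle^2\le|v|_1^2/K$ for all $v$, such that for all integer vectors $h$ and $v\equiv2h-M$,*
$$\Pr[X\equiv h]=I_0\bigl(\mathbb E\cos\pi\langle u,v\rangle+O(e^{-cK})\bigr).$$

*(b) If $2h\equiv M$, then for every $U\subseteq D$,*
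$$\Pr[X(U)\le M(U)/3\mid X\equiv h]\le2e^{-cM(U)} .$$

PROOF. Define $\varphi$ on $[-\frac12,\frac12]$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(r)=\pi^2\sec^2\bigl(\pi\min(|r|,0.45)\bigr),$$
and put $\omega=e^{-\varphi}$. Then $\varphi(r)\ge4r^2$ and $\omega(r)\ge\max(c,\cos\pi r)$. Also $\omega(r)=\cos\pi r$ for $|r|\le0.45$, and $\omega(r)\le1/4$ for $|r|\ge0.45$.

The function $\varphi''$ is even and nondecreasing in $|r|$. So its integral over an interval of given length is least when the interval is centered at zero. Integrating this comparison gives
$$\varphi(r)+\varphi(r')\ge2\varphi\Bigl(\frac{r+r'}2\Bigr)+2\varphi\Bigl(\frac{r-r'}2\Bigr).\tag{5}$$

Let $S$ be the support of $M$, and put $w(z)=\prod_{x\in S}\omega(z_x)^{M_x}$ on the cube $[-\frac12,\frac12]^S$. By (2) and the hypothesis, restriction to $S$ is injective on both $\Theta_W$ and $W$.

Call a nonempty intersection of the cube with an integer translate of $W_S$ a *sheet*. No coordinate vanishes on $W$, so the boundary of the cube has measure zero in each translate. Up to null sets, $\Theta_W$ is therefore the disjoint union of the sheets, and Haar measure is the same multiple of Lebesgue measure on each. Let $\Sigma_0$ be the sheet through zero, and put $I_0=\int_{\Sigma_0}w$. We first show that
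$$\sum_{\Sigma\ne\Sigma_0}\int_\Sigma w=O(e^{-K})\,I_0 .\tag{6}$$

Let $z_\Sigma$ maximize $w$ on the sheet $\Sigma$. If $z\in\Sigma$ and $z'\in-\Sigma$, then $(z+z')/2\in\Sigma_0$ and $(z-z')/2\in\Sigma$. By (5),
$$\sqrt{w(z)w(z')}\le w(z_\Sigma)\,w\bigl((z+z')/2\bigr).$$
The Prékopa–Leindler inequality [15] now gives $\int_\Sigma w\le w(z_\Sigma)I_0$.

It remains to count sheets. Let $\theta_\Sigma$ be the character represented by $z_\Sigma$. Then $-\log w(z_\Sigma)\ge4KT\mathcal E(\theta_\Sigma)$. For $\Sigma\ne\Sigma_0$ we have $\theta_\Sigma\notin Q$, and so $w(z_\Sigma)<e^{-4K}$.

The characters of the sheets with $w(z_\Sigma)\ge e^{-j}$ lie in at most $3e^{j/(4K)}$ translates of $Q$. Fix one translate and one such sheet $\Sigma$ belonging to it. Any other sheet $\Sigma'$ belonging to it satisfies
$$z_{\Sigma'}=z_\Sigma+u_S+q,$$
where $u\in W$, $|u|_\infty\le0.02$, and the integer vector $q$ determines $\Sigma'$. The entry $q_x$ is zero unless $|z_\Sigma(x)|\ge0.48$, in which case it has at most two possible values. If there are $i$ such coordinates, then $4^{-i}\ge w(z_\Sigma)\ge e^{-j}$, so $2^i\le e^{j/2}$.

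Thus at most $3e^{3j/4}$ sheets have $w(z_\Sigma)\ge e^{-j}$. Summing $3e^{3j/4}e^{-(j-1)}$ over integers $j>4K$ proves (6).

Let $u\in W$ be such that $u_S$ has density $w/I_0$ on $\Sigma_0$. This density is even. By (2), the Hessian of $-\log w$ in a direction $u'\in W$ is at least
$$\pi^2\sum_xM_xu'(x)^2\ge K|u'|_\infty^2 .$$
Concentration for strongly log-concave measures [15] shows that $\langle u,v\rangle$ is centered and subgaussian with variance proxy $|v|_1^2/K$. In particular, $|u_S|_\infty\le0.45$ except with probability $O(e^{-cK})$.

Fourier inversion gives
$$\Pr[X\equiv h]=\int_{\Theta_W}\chi(-\langle\theta,h\rangle)\prod_x\Bigl(\frac{1+\chi(\theta(x))}2\Bigr)^{M_x}d\theta .$$
The integrand has modulus at most $w$. On the part of $\Sigma_0$ where $|u_S|_\infty\le0.45$, it equals $e^{-\pi i\langle u,v\rangle}w(u_S)$. Together with (6), this proves (a).

For (b), let $0\le r\le1$ and apply the same inversion to
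$$\mathbb E\bigl[e^{r(M(U)-2X(U))}1_{X\equiv h}\bigr].$$
The factor of each record $x\in U$ now has squared modulus $\cos^2\pi\theta(x)+\sinh^2r\le\omega(\theta(x))^2e^{Cr^2}$. So (6) and (a) give
$$\mathbb E\bigl[e^{r(M(U)-2X(U))}\mid X\equiv h\bigr]\le2e^{Cr^2M(U)} .$$
Markov's inequality with a small constant $r$ proves (b). $\square$

### 5.5 The Collision Condition Is Necessary

THEOREM 5. *Fix a set of queries with query space $V$. Suppose that, with $n\ge1$ intact records, its answers distinguish no two target values with advantage above $0.99$. Then*
$$\tau(V)\le Cnb^2\log^{12}(2nb).$$

PROOF. Let $N$ be a Poisson histogram of rate $t=Cn$, and let $d\sim\mu$ be independent of it. Additional intact records cannot increase the advantage. So the cells of $N+e_x$ and $N+e_d$ are within total variation distance $0.99+\Pr[|N|<n]$.

The distance between $N+e_d$ and $N$ equals the distance between their sizes, which is at most $1/\sqrt t$. Subtracting an independent histogram does not increase distances. Hence $\mathrm{adv}_t(V)\le0.995$.

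Let $W\supseteq V$ be the $T$-regular space from Theorem 4, and put $s=\lceil CT\log^2(2T)\rceil$. By Lemma 1(a), it suffices to show $\kappa_s(W)\ge1/2$.

For a histogram $M$, put $q_M(h)=\Pr[X-X'\equiv h]$, where $X,X'$ are independent random halves of $M$. Then
$$2^{|M|}q_M(h)=\int_{\Theta_W}\chi(\langle\theta,h\rangle)\prod_x\bigl(1+\cos2\pi\theta(x)\bigr)^{M_x}d\theta .$$
By (1), the average of this expression over a Poisson $M$ of rate $2s$ is $e^{2s}p_s(h)$. Put $z_M=2^{|M|}q_M(0)$, and let $\nu$ be the Poisson law reweighted by $z_M$. We obtain
$$\frac{p_s(e_x)}{p_s(0)}=\mathbb E_{M\sim\nu}\frac{q_M(e_x)}{q_M(0)} .\tag{7}$$

The integral formula gives $z_{M+e_x}=2^{|M|}(q_M(0)+q_M(e_x))$, which lies between $z_M$ and $2z_M$. Since $z_M$ is increasing in $M$, Harris's inequality shows that reweighting does not decrease the probability of an increasing event. By Chernoff's bound and Lemma 3(a), $M$ is therefore $s$-rich with $\nu$-probability at least $0.9$. Also,
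$$\mathbb E_\nu M_x=2s\mu(x)\,\frac{\mathbb Ez_{M+e_x}}{\mathbb Ez_M}\le4s\mu(x),$$
so $|M|\le40s$ with $\nu$-probability at least $0.9$.

When both events hold, Lemma 5 applies to $2M$ with $K=cs/(T\log2T)$. Since $X-X'+M$ is a random half of $2M$, part (a) with $v=2e_x$ and $v=0$ gives $q_M(e_x)/q_M(0)\ge0.9$. The ratio (7) is therefore at least $0.72$. $\square$

## 6. SIMULATABLE QUERY AUDITING

### 6.1 Adaptive Queries

A fresh sample is rich for a fixed regular space. An adaptive analyst, however, might choose a space for which the actual records are not rich. The next lemma rules this out by induction: richness implies privacy, and privacy implies richness for whichever space is chosen next.

LEMMA 6. *Suppose a deterministic analyst receives exact answers, and every query space it can reach is contained in a $T$-regular space. Let $\ell=\log(n|D|/\delta)$. If $n\ge CT\ell^3/\epsilon^2$, the interaction is $(\epsilon,\delta)$-private.*

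PROOF. Fix the target value $x$, and let $H$ be the histogram of the intact records. A query in the current query space has an answer determined by the earlier answers. The space can grow at most $|D|$ times. List its values as $V_0\subseteq\dots\subseteq V_{|D|}$, starting with the constants and repeating the last value if needed. The $V_j$-cell of $H$ determines $V_{j+1}$.

Choose a $T$-regular $W_j\supseteq V_j$ by a fixed rule, and put $\Gamma_j=H+\Lambda_{W_j}$. The spaces $W_j$ need not be nested.

For fixed $j$, the possible values of $\Gamma_j$ are pairwise disjoint subsets of $\mathbb Z^D$. Indeed, if two of them meet, induction on $i\le j$ shows that the two runs have the same $V_i$ and the same $V_i$-cell. They then have the same $W_j$, so the two cosets coincide. In particular, for each possible value $\Gamma$, the events $\Gamma_j=\Gamma$ and $H\in\Gamma$ are equal.

Let $P$ be the law of a Poisson histogram of rate $n$. Then $H$ has law $P$ conditioned on size $n$, an event of probability at least $1/(3\sqrt n)$. If $N,N'$ are independent with law $P$, then given $M=N+N'$, the histogram $N$ is a random half of $M$.

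Set
$$\gamma=\frac{\epsilon\delta}{100\,n|D|},\qquad k=\lceil C\ell/\epsilon\rceil,\qquad K=\frac{cn}{T\ell}.$$
The hypothesis lets us make $K/k^2$ as large a constant as we need. It also gives $\log(1/\gamma)=O(\ell)$. By Lemma 3(a), for each $T$-regular $W$ and each of the fixed constants $c$ arising below,
$$\sum_{U\in\mathcal U_W}2e^{-cn\mu(U)}\le\gamma^2,\qquad\min_{U\in\mathcal U_W}\mu(U)\ge1/n .\tag{8}$$

Call a histogram *good* for $W$ if it is $n/20$-rich, and *adequate* if it is $n/60$-rich. By Lemma 3(b), Lemma 5 applies with our $K$ to every adequate histogram of size at most $4n$. These words refer to $W_j$ unless another space is named.

*Step 1: a tail bound within a cell.* For every possible value $\Gamma$ of $\Gamma_j$, every $U\subseteq D$ and every $r>0$,
$$\Pr[H(U)\le r/3\mid\Gamma]\cdot\Pr[H(U)\ge r,\ H\text{ adequate}\mid\Gamma]\le2e^{-cr}.\tag{9}$$
To see this, condition $N$ and $N'$ to lie in $\Gamma=h+\Lambda_{W_j}$. The left side is the probability that $N(U)\le r/3$, that $N'(U)\ge r$, and that $N'$ is adequate. On this event, $M$ is adequate, $M(U)\ge r$, and $N(U)\le M(U)/3$. We always have $M\equiv2h$, and given $M$, the histogram $N$ is a random half conditioned on $N\equiv h$. So Lemma 5(b) gives (9).

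Call $\Gamma$ *sound* if $\Pr[H\text{ good}\mid\Gamma]\ge\gamma$. Apply (9) with $r=n\mu(U)/20$, and sum over $\mathcal U_{W_j}$ using (8). Every sound cell then satisfies
$$\Pr[H\text{ adequate}\mid\Gamma]\ge1-\gamma .\tag{10}$$

*Step 2: most sound cells hide the target.* Let $\Gamma=h+\Lambda_{W_j}$ be sound. Let $v\in\mathbb Z^D$ have $|v|_1\le2$, and let $0\le i<k$. Consider the two events
$$\{N\in\Gamma,\ N'\in\Gamma-iv\},\qquad\{N\in\Gamma+v,\ N'\in\Gamma-(i+1)v\}.$$
Both force $M\equiv2h-iv$, and hence $|M|\le4n$. Given an adequate $M$ in this class, Lemma 5(a) gives their respective probabilities as
$$I_0\bigl(\mathbb E\cos i\alpha+O(e^{-cK})\bigr),\qquad I_0\bigl(\mathbb E\cos(i+2)\alpha+O(e^{-cK})\bigr),$$
where $\alpha=\pi\langle u,v\rangle$ has $\mathbb E\alpha^2=O(1/K)$.

We have $\mathbb E\cos i\alpha\ge0.9$ and $|\cos(i+2)\alpha-\cos i\alpha|\le2k\alpha^2$. So the second probability is at least $1-O(k/K)$ times the first. Now sum over adequate $M$. Since $M$ is adequate whenever $N$ is, (10) gives
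$$P(\Gamma+v)\,P(\Gamma-(i+1)v)\ge e^{-\epsilon/2}\,P(\Gamma)\,P(\Gamma-iv).\tag{11}$$

Call a sound cell *steady* if $P(\Gamma+v)\ge e^{-\epsilon}P(\Gamma)$ for all $v\in\mathbb Z^D$ with $|v|_1\le2$. If a sound cell fails this test for $v$, iterating (11) gives
$$P(\Gamma)\le e^{-k\epsilon/2}P(\Gamma-kv).$$
For fixed $v$, the translated cells $\Gamma-kv$ are disjoint, so their probabilities sum to at most one. Therefore
$$\Pr[\Gamma_j\text{ sound but not steady}]\le3\sqrt n\,(2|D|+1)^2e^{-k\epsilon/2}\le\gamma .\tag{12}$$

*Step 3: a steady cell makes the records good for the next space.* Let $\Gamma$ be steady. It determines $W_{j+1}$. For every $d\in D$, the form of the Poisson probabilities gives
$$\mathbb E[H_d\mid\Gamma]=n\mu(d)\,\frac{P(\Gamma-e_d)}{P(\Gamma)}\ge0.36\,n\mu(d).$$
Let $U\in\mathcal U_{W_{j+1}}$. Since $H(U)\le n$,
$$\Pr[H(U)\ge0.15\,n\mu(U)\mid\Gamma]\ge0.2\,\mu(U)\ge2\gamma .$$
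By (10), the second factor in (9) is at least $\gamma$ when $r=0.15\,n\mu(U)$. Summing (9) over $\mathcal U_{W_{j+1}}$ and using (8), we get
$$\Pr[H\text{ not good for }W_{j+1}\mid\Gamma]\le\gamma .\tag{13}$$

*Step 4: induction.* Let $\beta_j=\Pr[H\text{ not good for }W_j]$. The space $W_0$ is not random, so Chernoff's bound and (8) give $\beta_0\le\gamma$.

By the definition of soundness, the event that $H$ is good and $\Gamma_j$ is not sound has probability at most $\gamma$. With (12) and (13), this gives
$$\Pr[\Gamma_j\text{ not steady}]\le\beta_j+2\gamma,\qquad\beta_{j+1}\le\beta_j+3\gamma .$$
So the final cell is steady except with probability $3(|D|+1)\gamma\le\delta$.

The final cell $\Gamma$ determines the view. With target $y$, the same view occurs whenever $H\in\Gamma+e_x-e_y$. These translated cells are disjoint and consist of vectors with coordinate sum $n$. For steady $\Gamma$,
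$$\Pr[H\in\Gamma+e_x-e_y]\ge e^{-\epsilon}\Pr[H\in\Gamma].$$
Summing over the steady cells whose view lies in a given set verifies Definition 1. $\square$

### 6.2 The Auditor

The auditor has an integer parameter $t\ge1$. On receiving a query, it does the following.

1. Form the query space $V$ of this query and all queries answered so far.
2. If $\kappa_t(V)\ge1/2$, return the exact answer. Otherwise return DENY.

By Lemma 1(a), the test is equivalent to $\tau(V)\le t$. It uses only $\mu$ and the queries, so it is simulatable in the original sense of [13].

THEOREM 6 (MAIN). *Let the $n$ intact records be i.i.d. from any public distribution on a domain of size at most $2^b$. If*
$$n\ge C\,t\,\epsilon^{-2}\log^{15}(nb/\delta),$$
*then the auditor with parameter $t$ is $(\epsilon,\delta)$-private against every adaptive analyst, for any number of real-valued sum queries.*

PROOF. Fix the analyst's coins and distinct target values $x,y$. Put $\ell=\log(nb/\delta)$. We first reduce the domain to size $e^{O(\ell)}$, so that no power of $b$ appears in the bound.

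There are $|D|^{n+1}$ databases, so at most $R=|D|^{n+2}$ query spaces can be reached. Unless the auditor never answers, each of them has $\kappa_t\ge1/2$.

Draw a population of $r=\lceil(Cn^2b/\delta)^2\rceil$ independent points from $\mu$, with empirical distribution $\hat\mu$. For a reachable $V$, let $\nu_V$ be the probability measure on $\Theta_V$ with density proportional to $e^{-2t\psi_\mu}$. Put $\Delta=\psi_{\hat\mu}-\psi_\mu$.

For each fixed $\theta$, Hoeffding's lemma gives $\mathbb Ee^{\sqrt r|\Delta(\theta)|}\le4$. By Markov's inequality and a union bound, except with probability $\delta/8$, every reachable $V$ satisfies
$$\int e^{\sqrt r|\Delta|}d\nu_V\le32R/\delta .$$
Since $t\le n$, Jensen's inequality then gives
$$\int|e^{-2t\Delta}-1|\,d\nu_V\le(32R/\delta)^{2t/\sqrt r}-1\le0.1 .$$
By (1), all collision ratios computed under $\hat\mu$ are at least $(0.5-0.1)/1.1>1/4$.

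Fix such a population, and restrict the domain to its points together with $x$ and $y$. This does not change collision probabilities under $\hat\mu$. The new domain has size $e^{O(\ell)}$.

By Lemma 1(b) and Theorem 4, every query space reachable on the new domain lies in a $T$-regular space with $T=Ct\ell^{12}$. Lemma 6 gives the privacy inequality for $x,y$, with parameters $(\epsilon,\delta/8)$, when the intact records are i.i.d. from $\hat\mu$.

Average over the population. We obtain parameters $(\epsilon,\delta/4)$ for records drawn with replacement from a random population. Conditional on no index being drawn twice, these records are i.i.d. from $\mu$. Their law is thus within $n^2/r\le\delta/8$ of $\mu^n$. The final additive error is at most $\delta/4+(1+e^\epsilon)\delta/8\le\delta$. $\square$

Combining Theorems 5 and 6 removes $\tau$ from the statement.

COROLLARY 1 (ADAPTIVE COMPOSITION). *In the same model, suppose that every query set an analyst can reach, when asked non-adaptively with $n_0\ge1$ intact records, distinguishes no two target values with advantage above $0.99$. Then answering all its queries exactly is $(\epsilon,\delta)$-private with $n$ intact records, provided that*
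$$n\ge C\,n_0\,b^2\,\epsilon^{-2}\log^{27}(nb/\delta).$$

PROOF. By Theorem 5, the auditor with $t=\lceil Cn_0b^2\log^{12}(2n_0b)\rceil$ never denies this analyst. Apply Theorem 6. $\square$

The same argument describes the denials. Run the auditor with the largest $t$ that Theorem 6 allows, and let $n_0\ge1$ satisfy the inequality of Corollary 1. Any denied query, together with those already answered, then distinguishes some two target values with advantage above $0.99$ on $n_0$ fresh intact records.

## 7. DISCUSSION

### 7.1 Dependence on the Record Length

The factor $b^2$ in Theorem 5 cannot be replaced by a power of $b$ below one. Let $k\ge2$, and let a record consist of a flag $a$ and two uniform strings $u,u'\in\{0,1\}^k$, all independent, with $\Pr[a=1]=1/k$. Thus $b=2k+1$. Ask for the $k$ coordinates of $g=2u+au'$.

With $n=Ck$ intact records, one of them is flagged with probability at least $0.9$. Condition on all the flags, and on every $u'$ except that of one flagged record. The answers are now independent translates of $2\,\mathrm{Bin}(n,\frac12)+\mathrm{Bin}(1,\frac12)$. Shifting this distribution by at most three changes it by $O(1/n)$ in squared Hellinger distance. The advantage is therefore at most $0.1+O(\sqrt{k/n})<0.99$.

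Now split $Z_t$ into its flagged and unflagged parts. Let $q$ be the probability that the unflagged part lies in the zero cell. By Cauchy–Schwarz, no other cell is more likely for that part. No flagged record occurs with probability $e^{-2t/k}$, so $p_t(0)\ge e^{-2t/k}q$.

If $g(x)$ has an odd coordinate, the flagged part matches its parities with probability at most $2^{-k}$. So $p_t(e_x)\le2^{-k}q$. It follows that $\kappa_t\le2^{-k}e^{2t/k}$, and $\tau=\Omega(k^2)=\Omega(nb)$.

We do not know whether the right exponent of $b$ is one. When records have polylogarithmic length, this question affects only the power of the logarithm.

### 7.2 Limitations

The constants and logarithmic exponents are too large for direct use. We give no efficient algorithm for computing the collision ratio. The guarantee requires a known distribution and independent intact records. Finally, the test must be applied to all released queries together, since two sets that pass separately may fail jointly.

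## 8. CONCLUSION

For i.i.d. records from a known distribution on a finite domain, the collision threshold determines how many records make exact sums private, up to $\epsilon^{-2}$ and factors polylogarithmic in $n$, $|D|$ and $1/\delta$. Within the same factors, slight protection against fixed queries implies differential privacy against adaptive ones. The auditing program proposed in [6] can therefore be carried out without noise, at least information-theoretically, with the collision ratio in place of the least eigenvalue.

## 9. REFERENCES

[1] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 45, 2010.

[2] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS 2013*.

[3] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT 2011*.

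[4] D. Breutigam and R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[5] D. Desfontaines, E. Mohammadi, E. Krahmer, and D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650, 2019.

[6] Y. Duan. Differential privacy for sum queries without external noise. Full version of Privacy without noise, in *CIKM 2009*.

[7] C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. *Physica*, 57, 1972.

[8] W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 201, 2025. arXiv:2311.05762.

[9] R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11, 1970.

[10] K. Grining and M. Klonowski. Towards extending noiseless privacy: Dependent data and more practical approach. arXiv:1605.07956, 2016.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC 2010*.

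[12] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 24, 1999.

[13] K. Kenthapadi, N. Mishra, and K. Nissim. Simulatable auditing. In *PODS 2005*.

[14] G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.*, 27, 2017.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[16] A. Liu, Y. Lu, L. Xia, and V. Zikas. How private are commonly-used voting rules? arXiv:1805.05750, 2018.

[17] A. Nayak. Optimal lower bounds for quantum automata and random access codes. In *FOCS 1999*.

[18] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC 2013*.

[19] T. M. Price. An inequality for the heat kernel on an Abelian Cayley graph. arXiv:1612.07306, 2016.

[20] O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 31, 2017.

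[21] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 199, 2024.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
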